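# The price of linearization in parameter-free projected gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chzhen, Giraud and Stoltz tuned Projected Gradient Descent (PGD) to recover the regret bound of AdaGrad without knowing the distance to the optimum or a Lipschitz constant. Their bound loses a factor $\sqrt{\log S}\,\log\log S$, where $S$ is the sum of the squared subgradient norms. Their proof controls the linearized regret, and we characterize the factors that adaptive step-size rules can achieve for this quantity. In particular, $\sqrt{\log S}$ is achievable and $o(\sqrt{\log S})$ is not, even for a single convex function and a known distance. The barrier comes from linearization: for the regret in function values, another rule loses only $\sqrt{\log\log S}$. Both upper bounds are achieved by parameter-free rules.

## 1 Introduction

Let $f$ be a convex function with a minimizer $x_*$ on a closed convex set $\Theta\subseteq\mathbb R^d$. We ask how well one can tune the recursion

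$$x_{t+1}=\operatorname{Proj}_\Theta(x_t-\eta_tg_t),\qquad g_t\in\partial f(x_t),$$

when $\eta_t\ge0$ may depend on everything observed so far. Performance is measured by the regret and by its usual upper bound, the linearized regret:

$$R_T=\sum_{t\le T}\big(f(x_t)-f(x_*)\big)\ \le\ R_T^{\rm lin}=\sum_{t\le T}r_t,\qquad r_t=\langle g_t,x_t-x_*\rangle .$$

Write $W_T=1+\sum_{t\le T}\|g_t\|^2$ and $D_*=\|x_1-x_*\|$. Given a guess $\gamma_0>0$, set $D_{\gamma_0}=D_*\vee\gamma_0$ and $\rho=D_{\gamma_0}/\gamma_0$. The Free AdaGrad rule of [CGS23] guarantees

$$R_T\le c\,D_{\gamma_0}\sqrt{W_T}\;\sqrt{\log(\mathrm e\rho)\log(\mathrm eW_T)}\;\big(1+\log\log(\mathrm eW_T)\big).\tag{1}$$

This is their Corollary 1, with $h_{T+1}=h_T$ in their Theorem 2. The proof uses convexity only through $r_t\ge f(x_t)-f(x_*)\ge0$. It therefore also bounds $R_T^{\rm lin}$, for any sequence of vectors with $r_t\ge0$. Our goal is to find how much of the dependence on $W_T$ in (1) can be removed.

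**Main contributions.**

1. We give a necessary and sufficient condition on $\psi$ for some rule to guarantee $R_T^{\rm lin}=O(D\sqrt{W_T}\,\psi(W_T))$ whenever $D_*\le D$. It shows that the factor $\sqrt{\log W_T}$ is unavoidable.
2. We match this lower bound with a parameter-free rule. The $\log\log$ factor of (1) disappears, and the two logarithms are added instead of multiplied.
3. For $R_T$ itself, we replace $\log W_T$ by $\log\log W_T$. By the first point, no bound on $R_T^{\rm lin}$ can give this result.

**Notation.** Norms are Euclidean, $a\vee b=\max(a,b)$, and $c$ denotes universal constants. The *mass* of a set of rounds is the sum of $\|g_t\|^2$ over that set. We use throughout the standard inequality

$$2\eta_t\langle g_t,x_t-y\rangle\le\|x_t-y\|^2-\|x_{t+1}-y\|^2+\eta_t^2\|g_t\|^2\qquad(y\in\Theta).\tag{2}$$

## 2 Main results

**Assumption 1.** The set $\Theta$ is closed and convex, and $x_1\in\Theta$. The function $f$ is convex and subdifferentiable on $\Theta$, with a minimizer $x_*\in\Theta$.

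Two of our upper bounds need only the following weaker condition.

**Assumption 2.** The set $\Theta$ is closed and convex, and $x_1,x_*\in\Theta$. The vectors $g_t$ are arbitrary, subject to $r_t\ge0$.

A *rule* is a deterministic map from the history $(x_s,f(x_s),g_s)_{s\le t}$ to a step size $\eta_t\ge0$. Rules are dimension-free: on the whole space, appending zero coordinates to the history does not change $\eta_t$.

A non-decreasing function $\psi:[1,\infty)\to[1,\infty)$ is *attainable* if, given $D>0$, there are a rule and a constant $C$ such that

$$R^{\rm lin}_T\le C\,D\sqrt{W_T}\,\psi(W_T).$$

This must hold for all $T$, all problems satisfying Assumption 1 with $D_*\le D$, and all choices of subgradients.

**Theorem 1.** *The function $\psi$ is attainable if and only if*

$$\sup_{J\ge0}\ \frac1{\log\big(\mathrm e\,\psi(4^J)\big)}\sum_{j=0}^J\frac1{\psi(4^j)^2}<\infty .\tag{3}$$

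*The condition is necessary even if $\Theta=\mathbb R^d$ and the minimizer is unique. It is sufficient even under Assumption 2, without function values.*

The function $\psi(s)=\sqrt{\log(\mathrm es)}$ satisfies (3), since the sum and the logarithm are both of order $\log J$. No function $\psi(s)=o(\sqrt{\log s})$ does. By monotonicity, every attainable $\psi$ is also $\Omega(\sqrt{\log s/\log\log s})$ at all large $s$.

The next two rules know neither $D_*$ nor $T$, need no Lipschitz condition, and use no function values.

**Theorem 2.** *Under Assumption 2, Algorithm 1 satisfies, for all $T$,*

$$R_T^{\rm lin}\le c\,D_{\gamma_0}\sqrt{W_T\,\log(\mathrm e\rho\,W_T)} .$$

**Theorem 3.** *Under Assumption 1, Algorithm 2 satisfies, for all $T$,*

$$R_T\le c\,D_{\gamma_0}\sqrt{W_T\,\log\big(\mathrm e\rho\log(\mathrm eW_T)\big)} .$$

The bound of Theorem 2 has the form that coin betting achieves with a known Lipschitz constant [CO18]. The discussion section of [CGS23] asks whether such bounds are possible for a fixed function without that knowledge. They are, with plain PGD, and Theorem 3 improves on them.

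Among other parameter-free step sizes, the versions of DoG [IHC23] and DoWG [KMJ23] for unbounded domains also shrink their steps by logarithmic factors, to keep the iterates bounded. The bisection method of [CH22] has a doubly logarithmic overhead, but it restarts and controls only the final error.

The closest lower bounds we know concern prescribed steps or other models. Inverse-square-root steps fail against adversarial losses on unbounded domains [OP18], and lose a logarithm under noise [OW26]. For predetermined schedules on bounded domains, the last iterate loses a factor $\sqrt{\log T}$ [KS26]. The lower bounds of [CH24] require noise, and that of [MD24] applies to horizons $O(\log\rho)$. Theorem 1 covers every adaptive rule, with exact subgradients and a known distance.

Our construction uses the fresh coordinates of [NY83]. Its geometry is inspired by the gradient flow of [Bai78] and the alternating projections of [Hun04], which turn through infinitely many directions and fail to converge in norm.

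## 3 Warm-up: losses with a common minimizer

The mechanism is easiest to see when the function may change over time.

> **Warm-up setup.** The domain is the whole space. Round $t$ has its own convex $L$-Lipschitz loss $f_t$, and the rule observes $f_t(x_t)$ and $g_t\in\partial f_t(x_t)$. All losses are minimized at one point $x_*$ with $D_*\le D$. Both $D$ and $L$ are known.

Assumption 2 holds here. Theorem 2, applied to the losses $f_t/L$ with $\gamma_0=D$, bounds $\sum_{t\le T}(f_t(x_t)-f_t(x_*))$ by $O(DL\sqrt{T\log T})$. This rate is optimal.

**Proposition 1.** *No rule guarantees regret at most $DL\sqrt T\,\psi(T)$ for all $T$, with $\psi\ge1$ non-decreasing and $\psi(T)=o(\sqrt{\log T})$.*

*Proof.* Suppose that such a rule exists. By scaling, take $D=L=2$, and let $\|x_1\|=1$. Any sequence with $r_t\ge0$ is realized by the losses

$$f_t(x)=\langle g_t,x-x_t\rangle\vee\langle g_t,x_*-x_t\rangle .$$

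Their regret is $R_T^{\rm lin}$, and $f_t(x_t)=0$ reveals nothing. So we may choose $x_*$ at the end.

Call a vector *fresh* if it is a unit coordinate vector orthogonal to everything used so far. Given orthonormal vectors $a,b$, write

$$u(\theta)=a\cos\theta+b\sin\theta,\qquad n(\theta)=a\sin\theta-b\cos\theta,\qquad\text{so that}\quad\langle n(\theta),u(\phi)\rangle=\sin(\theta-\phi).\tag{4}$$

Let $\psi_j=\psi(4^{j+1})$ and $\epsilon_j=17\psi_j2^{-j}$. Choose $j_0$ such that $\epsilon_j\le1$ for $j\ge j_0$. We play stages $j=j_0,j_0+1,\dots$

**The rule must turn.** Stage $j$ starts at a point $N_ja$ with $\|a\|=1$, and uses a fresh $b$. Let $p_t=\|p_t\|u(\phi_t)$ be the projection of $x_t$ on the plane of $a$ and $b$. While $\phi_t<1$, answer

$$g_t=\epsilon_j\,n(\phi_t)+e_t,\qquad e_t\text{ fresh}.$$

Then $\langle g_t,x_t\rangle=0$, so the origin remains a possible minimizer. The point $b$ is possible too: it gives $r_t=0$ in earlier stages and $r_t=\epsilon_j\cos\phi_t\ge\epsilon_j/2$ in this one.

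If the stage lasted $4^j$ rounds, the regret against $b$ would reach $8.5\cdot2^j\psi_j$ within $4^{j+1}$ rounds in total. The guarantee is $8\cdot2^j\psi_j$, so the stage is shorter.

**Turning pushes the iterate away.** The norm $\|p_t\|$ does not decrease, and $\phi_{t+1}-\phi_t\le\eta_t\epsilon_j/N_j$. Hence $\sum\eta_t\ge N_j/\epsilon_j$ over the stage. Round $t$ also leaves the coordinate $-\eta_t$ along $e_t$. By the Cauchy–Schwarz inequality,

$$N_{j+1}^2\ge N_j^2+\sum\eta_t^2\ge N_j^2\Big(1+\frac1{289\,\psi_j^2}\Big).$$

**The iterate cannot be far away.** After stage $J$, we could instead play $4^J$ rounds with $g_t=\kappa x_t/\|x_t\|+e_t$, where $\kappa=2^{-J-1}$. Whatever the step size,

$$\|x_{t+1}\|^2=(\|x_t\|-\kappa\eta_t)^2+\eta_t^2\ge(1-\kappa^2)\|x_t\|^2 .$$

The norm thus stays above $0.8N_{J+1}$, and the regret against the origin is at least $0.4\cdot2^JN_{J+1}$. The total number of rounds is at most $4^{J+1}$, so $N_{J+1}\le20\psi_J$. We conclude that

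$$\prod_{j=j_0}^J\Big(1+\frac1{289\,\psi_j^2}\Big)\le400\,\psi_J^2 .$$

Since $\psi_j^2=o(j)$, the left side outgrows every power of $J$ while the right side is $o(J)$. ∎

### 3.1 From changing losses to one convex function

The subgradients of a single convex function must be consistent with each other, and those above need not be. We will split each rotation into $m$ turns of angle about $1/m$. Each turn follows a new linear piece, much flatter than the preceding ones. This costs only a fraction $O(1/m)$ of the squared norm.

The slopes $\epsilon$ then become tiny, so we give the fresh coordinate a size proportional to $\sqrt\epsilon$. With this choice, mass and linearized regret accumulate at proportional rates, and the Cauchy–Schwarz step survives. Appendix A carries this out and proves that (3) is necessary.

## 4 Meta theorem: steps that respond to inward progress

Condition (3) allows the iterates to drift arbitrarily far from $x_*$. To exploit this freedom, a rule must come back quickly when the subgradients push it towards $x_1$. We detect this through

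$$\Gamma_t^2=\sum_{s<t}\eta_s^2\|g_s\|^2,\qquad Y_t=\Gamma_t^2-\|x_t-x_1\|^2,\qquad Z_t=\max_{s\le t}Y_s .$$

Without constraints, $Y_t=2\sum_{s<t}\eta_s\langle g_s,x_s-x_1\rangle$. Negative values of this sum serve in [MS12, DM23] as evidence that the optimum is far away. We use its positive records instead.

Cut time into blocks. Each block has parameters $\gamma,\sigma>0$, and its mass is at most $\sigma^2$. In a block that began at round $a$, let $\eta_t$ be the smallest positive solution of

$$\sigma^2\eta^2=\gamma^2+\tfrac12\big(Z_{t+1}(\eta)-Z_a\big),\tag{5}$$

where $Z_{t+1}(\eta)$ is the value that the step size $\eta$ would produce.

A solution exists by continuity: the right side is larger at $\eta=0$, and is at most a constant plus $\sigma^2\eta^2/2$. Solving (5) requires no new subgradient. Without constraints, it reduces to a quadratic equation.

**Theorem 4.** *Let Assumption 2 hold, and let rounds $a,\dots,t$ be an initial part of a block. Let $B$ be at least the sum of $\gamma^2$ over the blocks opened by round $t$, and let $\varrho=\max_{s\le t+1}\|x_s-x_1\|$. Then*

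$$\Gamma_{t+1}^2\le2B,\qquad\varrho\le2D_*+\sqrt{2B},\qquad\sum_{s=a}^tr_s\le2\sigma\Big(\sqrt B+\frac{\varrho D_*}{\gamma}\Big).$$

*Proof.* By (5), each block adds to $\Gamma^2$ at most $\gamma^2$ plus half of its increase in $Z$. Hence $\Gamma_{t+1}^2\le B+Z_{t+1}/2$. Since $Z_{t+1}\le\Gamma_{t+1}^2$, both quantities are at most $2B$.

Summing (2) with $y=x_*$ gives $\|x_s-x_*\|^2\le D_*^2+\Gamma_s^2$, which yields the bound on $\varrho$.

Choose $a'\le a$ with $Y_{a'}=Z_a$. For $a\le v\le t$, the signs of the $r_s$ and (2) give

$$2\sum_{s=a}^v\eta_sr_s\le2\sum_{s=a'}^v\eta_sr_s\le Y_{v+1}-Y_{a'}+2\langle x_{v+1}-x_{a'},x_*-x_1\rangle\le Z_{v+1}-Z_a+4\varrho D_* .$$

The weights $1/\eta_s$ are non-increasing within the block, so summation by parts gives

$$2\sum_{s=a}^tr_s\le\frac{4\varrho D_*}{\eta_a}+\sum_{s=a}^t\frac{Z_{s+1}-Z_s}{\eta_s}.$$

By (5), $\eta_a\ge\gamma/\sigma$ and $\eta_s\ge\sqrt{(Z_{s+1}-Z_a)/2}\,/\sigma$. The last sum is therefore at most $2\sqrt2\,\sigma\sqrt{Z_{t+1}}\le4\sigma\sqrt B$. ∎

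### 4.1 Applications of Theorem 4

**Sufficiency of (3).** Let $A\ge1$ bound the supremum in (3), and put $\psi_j=\psi(4^j)$. Block $j\ge0$ consists of the rounds with $4^j\le W_t<4^{j+1}$, and may be empty. Starting from $B_{-1}=D^2$, give it the parameters

$$\sigma=2^{j+1},\qquad\gamma^2=\frac{B_{j-1}}{A\psi_j^2},\qquad\text{and set}\quad B_j=B_{j-1}+\gamma^2 .$$

By (3), $B_j\le\mathrm eD^2\psi_j$. Moreover $\varrho\le4\sqrt{B_j}$ and $B_j\le2B_{j-1}$, so $\varrho/\gamma\le4\sqrt{2A}\,\psi_j$. Theorem 4 bounds the contribution of block $j$ by $30\sqrt A\,2^jD\psi_j$. Summing over $j$ gives $R_T^{\rm lin}\le60\sqrt A\,D\sqrt{W_T}\,\psi(W_T)$. ∎

**Unknown distance.** As in [CGS23], we raise the scale, without restarting, when the iterate leaves a ball around $x_1$. We also lower the accumulator $V$ at that moment, which keeps the two logarithms from multiplying.

> **Algorithm 1.** Initialize $k=1$, $\gamma=\gamma_0$, $B=\gamma_0^2$, $V=1$, $\sigma=0$. For $t\ge1$:
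> 1. Get $g_t$ and set $V\leftarrow V+\|g_t\|^2$.
> 2. If $V>\sigma^2$, open a block: $\sigma^2\leftarrow2V$ and $B\leftarrow B+\gamma^2$.
> 3. Make the step given by (5).
> 4. If $\|x_{t+1}-x_1\|>4\sqrt B$, start a new phase: $k\leftarrow k+1$, $\gamma\leftarrow\sqrt B$, $V\leftarrow W_t/k$, $\sigma\leftarrow0$.

Theorem 2 is proved in Appendix B.

## 5 Beyond linearization

On the functions of Section 3.1, the iterate travels far but keeps slowing down. Its function gaps are then much smaller than the $r_t$. To recognize this situation, we measure movement separately on each dyadic time scale.

Let $y_1,\dots,y_{n+1}$ be consecutive iterates produced with a constant step size $\eta$. For $0\le i\le\log_2n$, set

$$I_i=\{t\le n:\ 2^i\le t<2^{i+1}\},\qquad d_i=\max_{t\in I_i}\|y_{t+1}-y_{2^i}\|,\qquad Q=\sum_id_i^2 .$$

Updating $Q$ requires storing only one past point. The next lemma shows that $Q$ gives both a lower and an upper bound on the true regret. Its proof uses the iterates themselves as comparators, an idea from last-iterate analysis [SZ13].

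**Lemma 1.** *Let Assumption 1 hold. Suppose that $\eta^2$ times the mass of these $n$ rounds is at most $\gamma^2$, and that $\|y_t-x_*\|\le\Delta$ for all $t\le n+1$. Then $A=\eta\sum_{t\le n}(f(y_t)-f(x_*))$ satisfies*

$$\frac{Q-8\gamma^2}{24}\ \le\ A\ \le\ 4Q+\gamma^2+3\Delta\sqrt Q .$$

A large $Q$ thus certifies real progress towards $x_*$, which pays for doubling the scale.

> **Algorithm 2.** Initialize $l=m=1$ and proceed in phases. At the start of a phase, set $\gamma=2^{l-1}\gamma_0/m$ and $\sigma^2=W/l$, where $W$ is one plus the mass of all earlier rounds. In each round, get $g_t$, and then:
> 1. If the mass of the phase, including $g_t$, exceeds $\sigma^2$, take $\eta_t=0$. The phase *fails*: set $l\leftarrow(l-1)\vee1$ and $m\leftarrow m+1$.
> 2. Otherwise take $\eta_t=\gamma/\sigma$ and update $Q$, computed over the current phase. If $Q\ge100\gamma^2$, the phase *succeeds*: set $l\leftarrow l+1$.

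Lemma 1 and Theorem 3 are proved in Appendix C.

## 6 Discussion

For the linearized regret, the dependence on $W_T$ in [CGS23] is optimal up to its $\log\log$ factor, and that factor can be removed. For the regret itself, the quantity under the square root can be made exponentially smaller.

**Limitations.**

**1)** The lower bounds concern deterministic rules with non-negative steps, in unrestricted dimension. They do not apply to other updates. For instance, when $D$ is known, AdaGrad with an extra projection on the ball of radius $D$ around $x_1$ has no logarithmic overhead.

**2)** The instances behind Theorem 1 have $T$ far larger than $W_T$, and no common Lipschitz constant. Proposition 1 has neither feature, but its losses change over time.

**3)** We make no optimality claim for the dependence on $\rho$, nor for Theorem 3.

## References

[Bai78] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.*, 1978.

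[CGS23] E. Chzhen, C. Giraud, G. Stoltz. Parameter-free projected gradient descent. arXiv:2305.19605.

[CH22] Y. Carmon, O. Hinder. Making SGD parameter-free. *COLT*, 2022.

[CH24] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

[CO18] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[DM23] A. Defazio, K. Mishchenko. Learning-rate-free learning by D-Adaptation. *ICML*, 2023.

[Hun04] H. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 2004.

[IHC23] M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend. *ICML*, 2023.

[KMJ23] A. Khaled, K. Mishchenko, C. Jin. DoWG unleashed. arXiv:2305.16284.

[KS26] G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

[MD24] K. Mishchenko, A. Defazio. Prodigy: an expeditiously adaptive parameter-free learner. *ICML*, 2024.

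[MS12] B. McMahan, M. Streeter. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.

[NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[OP18] F. Orabona, D. Pál. Scale-free online learning. *Theoret. Comput. Sci.*, 2018.

[OW26] W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729.

[SZ13] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.

## Appendix A. Proof of the lower bound in Theorem 1

Let $\psi$ be attainable. Replacing $f$ by $\lambda f(\cdot/\lambda)$ rescales distances and preserves subgradients, so we may take $D=2$. Multiplying $\psi$ by a constant larger than one does not affect (3), so we may take $C=1$. We work on the whole space, with $\|x_1\|=1$.

The adversary answers $x_t$ with a vector $g_t$ and the value $\langle g_t,x_t\rangle$. Call the history up to round $T$ *admissible* if, for all $s,t\le T$,

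$$\|g_t\|\le1,\qquad\langle g_t,x_t\rangle>0,\qquad\langle g_s,x_t\rangle\le\langle g_t,x_t\rangle .$$

**Lemma 2.** *An admissible history has the following properties.*

*(i) If $\|z\|\le1$ and $\langle g_t,z\rangle\le0$ for all $t\le T$, then $\sum_{t\le T}\langle g_t,x_t-z\rangle\le2\sqrt{W_T}\,\psi(W_T)$.*

*(ii) For all $t\le T+1$, we have $\|x_t\|\le5\psi(5W_T)$.*

*Proof.* For a small enough $\delta\in(0,1]$, the convex $1$-Lipschitz function

$$f_z(x)=\max\Big\{\delta\|x-z\|,\ \max_{t\le T}\langle g_t,x\rangle\Big\}$$

has value $\langle g_t,x_t\rangle$ and subgradient $g_t$ at each $x_t$. Its unique minimizer is $z$, and $\|x_1-z\|\le2$. The guarantee of the rule gives (i).

We prove (ii) by induction on $T$. Only the case where $\|x_{T+1}\|$ exceeds all earlier norms needs an argument. Choose $R$ strictly between $\max_{t\le T}\|x_t\|$ and $\|x_{T+1}\|$, put $G=\sqrt{W_T}$, and consider

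$$f_0(x)+G\,(\|x\|-R)_+ .$$

This function produces the same history, and its unique minimizer is $0$. At $x_{T+1}$ it has a subgradient $g+Gx_{T+1}/\|x_{T+1}\|$, with $\|g\|\le1$ and $\langle g,x_{T+1}\rangle\ge0$. Hence $R^{\rm lin}_{T+1}\ge G\|x_{T+1}\|$ and $W_{T+1}\le5G^2$. The guarantee gives $\|x_{T+1}\|\le2\sqrt5\,\psi(5W_T)$. ∎

**Stages.** For stage $j\ge1$, set

$$\psi_j=\psi(4^{j+3}),\qquad E=10\cdot2^j\psi_j,\qquad\beta=\frac{4^j}{E},\qquad m=\lceil450\,\psi_j^2\rceil,\qquad\tau=\frac1{2m}.$$

The stage starts at a point $N_ja$ with $\|a\|=1$ and $N_j>0$. We maintain the invariant

$$\langle g_s,a\rangle\le0\quad\text{for every round $s$ of an earlier stage.}\tag{6}$$

Take a fresh $b$, use the notation (4), and let $p_t=\|p_t\|u(\phi_t)$ be the projection of $x_t$ on the plane of $a$ and $b$. The stage consists of $m$ turns.

**Turns.** Suppose that a turn starts when this projection is $p=\|p\|u(\phi)$. Its target angle is $\theta=\phi+\tau$. Choose its slope $\epsilon>0$ so small that

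- (a) $\epsilon\le\beta$ and $\epsilon^2+\beta\epsilon\le1$;
- (b) $\epsilon\|x_s\|\le\langle g_s,x_s\rangle$ for every round $s$ before the turn;
- (c) $5\psi_j\sqrt{\epsilon/\beta}\le\|p\|\sin\tau$.

As long as $h_t=\langle n(\theta),x_t\rangle$ is positive, answer

$$g_t=\epsilon\,n(\theta)+\sqrt{\beta\epsilon}\;e_t,\qquad e_t\text{ fresh}.$$

Write $\epsilon_t$ and $\theta_t$ for the slope and target in force at round $t$. During the stage,

$$x_t=p_t-\sum_s\eta_s\sqrt{\beta\epsilon_s}\,e_s,\tag{7}$$

where $s$ ranges over the earlier rounds of the stage. During a turn,

$$p_t=\|p\|\cos\tau\;u(\theta)+h_t\,n(\theta),\qquad h_{t+1}=h_t-\eta_t\epsilon,\tag{8}$$

and $h$ starts at $\|p\|\sin\tau$.

We prove three claims by induction on the rounds. At round $t$ of stage $j$:

- (I) the history up to $t$ is admissible;
- (II) the slopes of the stage up to round $t$ sum to at most $E$, and $W_t\le6\cdot4^j$;
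- (III) $\eta_t\epsilon_t\le\|p\|\sin\tau$.

Assume them for all rounds before $t$. By (8) and (III), the angle never decreases within the stage, and each completed turn ends at an angle in $[\theta,\theta+\tau]$. All angles and targets so far therefore lie in $[0,2m\tau]=[0,1]$.

**Proof of (I).** We have $\|g_t\|\le1$ by (a), and $\langle g_t,x_t\rangle=\epsilon h_t>0$.

If $s<t$ is in the same turn, then (7) gives $\langle g_s,x_t\rangle\le\epsilon h_t$ and $\langle g_t,x_s\rangle=\epsilon h_s=\langle g_s,x_s\rangle$.

If $s$ precedes the turn, then $\langle g_t,x_s\rangle\le\epsilon\|x_s\|\le\langle g_s,x_s\rangle$ by (b). We also have $\langle g_s,x_t\rangle\le0$, for one of two reasons.

- If $s$ is in the current stage, then $\theta_s\le\phi_t\le1$, so $\langle g_s,x_t\rangle\le\epsilon_s\|p_t\|\sin(\theta_s-\phi_t)\le0$.
- If $s$ is in an earlier stage, then $g_s$ is orthogonal to $b$ and to the fresh vectors in (7). Hence $\langle g_s,x_t\rangle=\|p_t\|\cos\phi_t\,\langle g_s,a\rangle\le0$ by (6).

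**Proof of (II).** By induction and (a), the slopes of the stage up to $t$ sum to at most $E+1\le2E$. Since $\|g_s\|^2\le2\beta\epsilon_s$, the mass of the stage is at most $4\cdot4^j$. The same bound holds for each earlier stage, so $W_t\le1+4\sum_{i=1}^j4^i\le6\cdot4^j$.

Now apply Lemma 2(i) with $z=b$. We have $\langle g_s,b\rangle=0$ in earlier stages, and $\langle g_s,b\rangle=-\epsilon_s\cos\theta_s\le-\epsilon_s/2$ in this one. The slopes therefore sum to at most $4\sqrt6\cdot2^j\psi_j\le E$.

**Proof of (III).** Lemma 2(ii) gives $\eta_t\sqrt{\beta\epsilon_t}=|\langle x_{t+1},e_t\rangle|\le5\psi_j$. The claim follows from (c).

By (II), every turn ends after finitely many rounds. The two cases in the proof of (I) also apply to the final point of the stage, which establishes (6) for the next stage.

**Growth of the norm.** By (8), a turn multiplies the norm of the planar projection by at least $\cos\tau$. At the start and end of every turn, its squared norm is thus at least

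$$N_j^2(1-\tau^2)^m\ge N_j^2(1-\tau/2).$$

Each turn has $\sum\eta_t\epsilon_t\ge\|p\|\sin\tau\ge2N_j\tau/3$, so this sum is at least $N_j/3$ over the stage. The Cauchy–Schwarz inequality and (II) give

$$\sum\eta_t^2\beta\epsilon_t\ge\frac{\beta\,(N_j/3)^2}{E}=\frac{N_j^2}{900\,\psi_j^2}.$$

Using (7) and $\tau\le1/(900\psi_j^2)$, we obtain

$$N_{j+1}^2\ge N_j^2\Big(1+\frac1{1800\,\psi_j^2}\Big).$$

**Conclusion.** We have $N_1=1$, and $N_{J+1}\le5\psi_J$ by Lemma 2(ii). Since $\log(1+x)\ge x/2$ on $[0,1]$,

$$\sum_{j=1}^J\frac1{\psi(4^{j+3})^2}\le7200\,\log\big(5\,\psi(4^{J+3})\big)\qquad\text{for all }J\ge1 .$$

The four missing terms of the sum in (3) are each at most $1$, so (3) holds. ∎

## Appendix B. Proof of Theorem 2

Lines 1 and 2 of Algorithm 1 ensure that each block has mass at most $\sigma^2$, so Theorem 4 applies. Let $\gamma_k$ be the scale of phase $k$. In the $i$-th block of that phase, $B=(i+1)\gamma_k^2$.

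**Controlling the number of phases.** When a phase ends, Theorem 4 gives $4\sqrt B<2D_*+\sqrt{2B}$, so $\gamma_{k+1}=\sqrt B<D_*$. Thus $\gamma_k\le D_{\gamma_0}$ for every $k$. Since $\gamma_{k+1}^2\ge2\gamma_k^2$, the number $K$ of phases up to round $T$ is at most $1+2\log_2\rho$.

**Controlling the radius.** Let $B_t$ be the value of $B$ after line 2 of round $t$. We claim that $\|x_t-x_1\|\le4\sqrt{B_t}$. This is trivial for $t=1$, and follows from line 4 inside a phase.

Step $t$ has length at most $\Gamma_{t+1}\le\sqrt{2B_t}$. If it ends a phase, then $B_{t+1}=2B_t$, and the claim persists because $4+\sqrt2\le4\sqrt2$. Hence $\varrho\le6\sqrt B$ in Theorem 4, and the $i$-th block of a phase contributes at most $14D_{\gamma_0}\sigma\sqrt{i+1}$.

**One phase.** Let $s_k$ be the mass of phase $k$ up to round $T$, and let $w_k=1+\sum_{i<k}s_i$. During the phase, $V$ grows from $w_k/k$ to $V_k=w_k/k+s_k$, and $\sigma^2$ at least doubles from one block to the next. The values of $\sigma$ therefore sum to at most $5\sqrt{V_k}$, and

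$$i+1\le\lambda_k:=2+\log_2(1+ks_k/w_k).$$

The phase contributes at most $70D_{\gamma_0}\sqrt{V_k\lambda_k}$.

**Summing over phases.** If $s_k\le w_k/k$, then $V_k\lambda_k\le6W_T/k$. Otherwise $V_k\le2s_k$, and we use

$$1+\frac{ks_k}{w_k}\le\frac{w_{k+1}}{w_k}\Big(1+\frac{ks_k}{w_{k+1}}\Big)$$

together with $\log_2(1+x)\le2x$. In both cases,

$$\sqrt{V_k\lambda_k}\le\sqrt{\frac{6W_T}k}+\sqrt{2s_k\Big(2+\log_2\frac{w_{k+1}}{w_k}\Big)}+\frac{2\sqrt K\,s_k}{\sqrt{w_{k+1}}}.$$

Summed over $k$, the three terms are at most $2\sqrt{6KW_T}$, $\sqrt{2W_T(2K+\log_2W_T)}$ and $4\sqrt{KW_T}$, respectively. The second bound uses the Cauchy–Schwarz inequality. The bound on $K$ completes the proof. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 1.** Write $a_t=f(y_t)-f(x_*)\ge0$ and $A_i=\eta\sum_{t\in I_i}a_t$. Let $\nu_i$ be $\eta^2$ times the mass of $I_i$, so that $\sum_i\nu_i\le\gamma^2$. Let $q$ be the last index. For $i<q$, the set $I_i$ has $2^i$ elements, so some $t_i\in I_i$ satisfies $\eta2^ia_{t_i}\le A_i$.

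*Lower bound.* Clearly $d_0^2\le\nu_0$. For $i\ge1$, sum (2) from round $t_{i-1}$ onwards, with comparator $y_{t_{i-1}}$. At most $3\cdot2^{i-1}$ rounds are involved, so for $2^i\le t\le\min(2^{i+1},n+1)$,

$$\|y_t-y_{t_{i-1}}\|^2\le2\eta\cdot3\cdot2^{i-1}a_{t_{i-1}}+\nu_{i-1}+\nu_i\le6A_{i-1}+\nu_{i-1}+\nu_i .$$

By the triangle inequality, $d_i^2$ is at most four times the right side. Summing gives $Q\le24A+8\gamma^2$.

*Upper bound.* For $i\le q-2$, sum (2) over $I_i$ with comparator $y_{t_{i+1}}$. This point lies within $d_i+d_{i+1}$ of $y_{2^i}$, so

$$2A_i\le A_{i+1}+(d_i+d_{i+1})^2+\nu_i .$$

For the remaining indices, of which there are at most two, the comparator $x_*$ gives $2A_i\le2\Delta d_i+\nu_i$. Summing over $i$ yields $2A\le A+4Q+\gamma^2+2\sqrt2\,\Delta\sqrt Q$. ∎

**Proof of Theorem 3.** In every phase, the rounds with $\eta_t=\gamma/\sigma$ have mass at most $\sigma^2$, so Lemma 1 applies to them.

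**Stability.** Consider $\Psi=\|x-x_*\|^2+2\gamma^2$ at the start of each phase. By (2), a phase increases $\|x-x_*\|^2$ by at most $\gamma^2-2A$.

- After a success, Lemma 1 gives $A\ge3.5\gamma^2$. The squared distance drops by at least $6\gamma^2$ while $2\gamma^2$ rises by $6\gamma^2$, so $\Psi$ does not increase.
- After a failure with $l\ge2$, the scale is at least halved, so $\Psi$ does not increase.
- After a failure with $l=1$, $\Psi$ increases by at most $\gamma_0^2/m^2$. This happens at most once for each $m$.

Hence $\Psi\le5D_{\gamma_0}^2$. It follows that $\gamma\le2D_{\gamma_0}$, and that all iterates lie within $\Delta=3D_{\gamma_0}$ of $x_*$.

**One phase.** A step increases $\sqrt Q$ by at most $\gamma$, so $\sqrt Q\le11\gamma$ at all times. By Lemma 1, the rounds with a nonzero step contribute at most $A\sigma/\gamma\le1100D_{\gamma_0}\sigma$ to the regret. A failing round adds at most $3D_{\gamma_0}\|g_t\|$.

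**Failed phases.** Let $\bar l$ be the largest level $l$ used up to round $T$. A failed phase has mass $s>W/l$, so $\sigma$ and its last $\|g_t\|$ are both at most $\sqrt s$. Since $W+s\le(\bar l+1)s$,

$$\sum_{\rm failed}\sqrt s\le\sqrt{\bar l+1}\sum_{\rm failed}\frac{s}{\sqrt{W+s}}\le2\sqrt{(\bar l+1)W_T}.$$

**Other phases.** At each level $l$, set aside the last phase that did not fail. The values of $\sigma$ for the phases set aside sum to at most $\sum_{l\le\bar l}\sqrt{W_T/l}\le2\sqrt{\bar lW_T}$.

Every other non-failed phase at level $l$ is a success, after which the algorithm returns to level $l$. Match it with the failure at level $l+1$ that causes the first such return. This matching is injective, and the $\sigma$ of the success is at most $\sqrt2$ times that of the failure. Altogether,

$$R_T\le c\,D_{\gamma_0}\sqrt{\bar l\,W_T}.$$

**Bounding the level.** Each failure multiplies $W$ by at least $1+1/\bar l\ge2^{1/\bar l}$, so $m\le1+\bar l\log_2W_T$. At level $\bar l$, the bound $\gamma\le2D_{\gamma_0}$ then gives

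$$2^{\bar l}\le4\rho\,\bar l\,(1+\log_2W_T).$$

Since $\bar l\le2^{1+\bar l/2}$, we obtain $\bar l\le2\log_2\big(8\rho(1+\log_2W_T)\big)$, which proves the theorem. ∎
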